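# Look-Ahead Limits of Predictive Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Predictive Control Barrier Function (PCBF) modifies a nominal control law according to a forecast of the nominal trajectory. This paper establishes limits on this approach. We first construct a two-input system that meets every hypothesis of the PCBF theorem of Breeden and Panagou but violates its conclusion. We then study linear systems with an affine nominal law and one planar boundary, with the PCBF enforced at every peak of the forecast. Under a half-space condition on the impulse response, we show that real positive zeros of convex combinations of predicted outputs force the correction to grow exponentially. The largest such zero gives the exact worst-case rate, apart from countably many look-ahead times. For a stable single-input loop, such zeros exist whenever the look-ahead exceeds the rise time. If even the nonstrict half-space condition fails within the look-ahead, the PCBF can forbid escape from an advancing boundary. These lower bounds hold for every controller.

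## I. Introduction

A Control Barrier Function (CBF) converts a state constraint into an affine inequality on the current input [2]. Because this inequality involves only the present state, it may intervene late and strongly. Breeden and Panagou [1] addressed this with the Predictive CBF (PCBF), which forecasts the constraint along a nominal trajectory and tolerates a predicted violation only if it is far enough away. Their main theorem asserts that the first peak of the forecast defines a CBF when inputs are unbounded, the forecast is sensitive to the input, and certain regularity and alignment conditions hold. They suggest enforcing all peaks for more proactive behavior, and they leave input constraints open.

However, keeping a forecast safe can be much harder than keeping the system safe. Consider a car whose underdamped position regulator has its setpoint behind a wall. From rest, the nominal trajectory reaches the setpoint after the same *rise time*, regardless of the initial distance. Parking farther away therefore does not improve the forecast at that time. Only velocity away from the wall does, and for a longer look-ahead the required velocity grows in proportion to the distance. The car must flee exponentially fast, although standing still would be safe.

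This paper makes that limitation precise, after first correcting the underlying guarantee.

1. With two inputs, [1, Thm. 2] is false, and no twice continuously differentiable choice of margin rescues it (Theorem 1).
2. For linear systems with one planar boundary and a half-space condition on the impulse response, we give matching worst-case bounds on the growth rate of the input needed to enforce all peaks, apart from countably many look-ahead times (Theorem 2).
3. For linear systems with no admissible rest state, we bound the growth of *every* admissible trajectory from below (Theorem 3).
4. A nonstrict version of the half-space condition is necessary if the linear guarantee is to cover moving boundaries (Theorem 4).

Other predictive barriers handle input constraints through a backup controller, a terminal set, or an optimized input plan [3]–[6]. Their forecasts are chosen to be safe, whereas the forecast in [1] follows the nominal objective. Filters with infinitely many constraints are studied in [7].

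The closest results concern zeros of a given CBF. Unstable internal dynamics of safety filters are examined in [8]. For linear systems, [9] shows that a positive real zero produces unbounded trajectories under the usual Quadratic Program (QP), and [10] treats finitely many constraints. Our bounds cover all controllers and a continuum of constraints, and they have a converse. Moreover, the zeros here can be created by prediction when the plant has none.

Several ingredients are classical. The obstruction due to a real zero underlies undershoot bounds [11] and the synthesis of nonnegative impulse responses [12]. Real eigenvalues play a similar role for convex processes [13], and rest states in compact convex invariant sets appear in [14].

Section II recalls the PCBF. Section III proves the four results, Section IV applies them to a car and a satellite, and Section V concludes.

## II. Preliminaries

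### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{conv}$ for convex hull, and $\operatorname{Im}$ for range. Class-$\mathcal K$ functions are continuous, as usual. Inputs are arbitrary locally integrable functions, so our lower bounds also cover controllers with memory or unlimited preview. Trajectories are defined on $[0,\infty)$ unless stated otherwise.

### B. Predictive Control Barrier Functions

Consider $\dot x=f(t,x)+g(t,x)u$ with safe set $\{h\le0\}$. Let $p(\tau;t,x)$ be the flow under a nominal law $u=\mu(t,x)$. For a horizon $T>0$, the *forecast* and its *sensitivity* are

$$y(s)=h(t+s,p(t+s;t,x)),\qquad k(s)=\frac{\partial y(s)}{\partial x}\,g(t,x),\qquad s\in[0,T].$$

All forecasts below are continuous and have finitely many strictly monotone or constant pieces. For such forecasts, the root time of [1], measured from $t$, is

$$R(s)=\begin{cases}\sup\{s'\in[0,s]: y(s')<0\}, & y(s)>0,\\ s, & y(s)\le 0.\end{cases}$$

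We set $\sup\emptyset=0$ in this formula, which also covers a case left undefined in [1].

A *margin* is a nondecreasing $C^1$ function $m$ with $m(0)=0$. Let $s_1<s_2<\cdots$ be the local maximizers of $y$ on $[0,T]$, with one point chosen from each plateau as in [1]. The PCBF is

$$H_i=y(s_i)-m(R(s_i)),\qquad H^*=H_1. \tag{1}$$

A forecast is *accepted* if every $H_i\le0$. Let $\mathcal S_H$ be the set of states with accepted forecasts, and let $\mathcal S_H^*=\{H^*\le0\}$. Both sets are safe [1, Thm. 1, Cor. 1].

The hypotheses of [1, Thm. 2] are the following.

- **(H1)** $\sup h\le m(T)$, $m'>0$ on $(0,T)$, and $y'$ is uniformly bounded above.
- **(H2)** The functions in (1) are absolutely continuous, and interior maximizers are $C^1$ in $(t,x)$.
- **(H3)** $k(s)\ne0$ at every $s\in(0,T)$ that is not a local maximizer.
- **(H4)** The gradients $\partial h/\partial x$ at forecast times $s$ and $R(s)$ have nonnegative inner product.

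Its conclusion is that $H^*$ is a CBF. That is, for some class-$\mathcal K$ function $\alpha$,

$$\inf_u\dot H^*\le\alpha(-H^*)\quad\text{almost everywhere on }\{H^*\le0\}. \tag{2}$$

We will use three properties of acceptance.

**Lemma 1.**

*(a) An accepted forecast satisfies $y(s)\le m(s)$ on $[0,T]$.*

*(b) If $\lambda\in(0,T]$, $y<0$ on $[0,\lambda]$, and $y\le m(\lambda)$ on $[0,T]$, then $y$ is accepted.*

*(c) If $y$ is accepted, and at each $s$ either $\tilde y(s)<0$ or $\tilde y(s)\le y(s)$, then $\tilde y$ is accepted.*

*Proof.* Safe maximizers always have $H_i\le0$. On each component of $\{y>0\}$, the function $R$ is constant, and $y$ attains its maximum at some $s_i$. Acceptance is therefore equivalent to

$$y(s)\le m(R(s))\quad\text{whenever }y(s)>0.$$

Part (a) follows from $R(s)\le s$. In (b), $R(s)\ge\lambda$ whenever $y(s)>0$. In (c), $\{y<0\}\subseteq\{\tilde y<0\}$. Hence, wherever $\tilde y(s)>0$, we have $\tilde y(s)\le y(s)$ and $\tilde R(s)\ge R(s)$. ∎

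## III. Limits of Predictive Control Barrier Functions

We begin with the counterexample (Section III-A), then define the relevant zeros (Section III-B), and finally bound the input that the PCBF requires (Section III-C).

### A. A Counterexample with Two Inputs

**Theorem 1.** *Let $T>0$, and let $m$ be a $C^2$ margin with $m'>0$ on $(0,T)$. There is a system with three states and two inputs that satisfies (H1)–(H4), with $k$ nowhere zero, for which $H^*$ is not a CBF. Moreover, from a nonempty open subset of $\mathcal S_H^*$ at time zero, every trajectory leaves $\mathcal S_H^*$.*

*Proof.* Take $f=0$ and $\mu=0$, so that $p(\tau;t,x)=x$. For $t\ge0$, let

$$h(t,x)=x_3(t-x_1)(x_2-t).$$

This parabola has first root $\rho=x_1$, half-width $w=(x_2-x_1)/2$, and height $P=x_3w^2$. Let the state space be the region where

$$\rho\in(T/4,T/2),\qquad w\in(T/8,T/4),\qquad P\in(m(T/8),m(T)).$$

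The variables $(\rho,w,P)$ are smooth coordinates on this region. Let $\phi$ be the product of the distances to the six faces of this box. Let $\kappa$ be a positive, bounded, Lipschitz function on $\mathbb R$ that equals $m'$ on $[T/8,T/2]$. Define $g$ by

$$\dot\rho=\phi u_1,\qquad \dot P=\phi\,\kappa(\rho-t)u_1,\qquad \dot w=\phi u_2.$$

Since $\phi$ vanishes on the faces, solutions remain in the box and exist for all time.

We have $h\le P<m(T)$, and $\partial_th$ is bounded above for $t\ge0$. This gives (H1). Each forecast is strictly concave and has one maximizer, located at $s=\rho+w-t$ when interior. Also,

$$H^*=\max_{[0,T]}y-m(\max\{\rho-t,0\})$$

is Lipschitz on bounded time intervals. This gives (H2).

With $\theta=(t+s-\rho)/w$, we have $y(s)=P\theta(2-\theta)$ and

$$k(s)=\phi\left(\kappa\,\theta(2-\theta)-\frac{2P(1-\theta)}{w},\ -\frac{2P\theta(1-\theta)}{w}\right).$$

The second entry vanishes only at $\theta=0$ and $\theta=1$. There the first entry is $-2P\phi/w$ and $\phi\kappa$, respectively. Thus $k$ never vanishes, and (H3) holds.

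Condition (H4) is trivial when $R(s)=s$. Otherwise, both absolute times lie in $[x_1,x_2]$. On that interval, no entry of

$$\frac{\partial h(\tau,x)}{\partial x}=\big(-x_3(x_2-\tau),\ x_3(\tau-x_1),\ (\tau-x_1)(x_2-\tau)\big)$$

changes sign, so (H4) holds.

For $0\le t<T/8$, however, $H^*=P-m(\rho-t)$. Every input gives

$$\dot H^*=\phi\,m'(\rho-t)u_1-m'(\rho-t)(\phi u_1-1)=m'(\rho-t)\ge c,$$

where $c=\min_{[T/8,T/2]}m'>0$. Given $\alpha$, choose $\epsilon>0$ with $\alpha(\epsilon)<c$. Then (2) fails on the nonempty open set where $0<t<T/8$ and $-\epsilon<H^*<0$. Finally, every trajectory with $-cT/8<H^*(0,x)<0$ reaches $H^*>0$ before time $T/8$. ∎

The gap in [1] is the following. At an unsafe peak $s$ with a simple root $R$, the coefficient of $u$ in $\dot H^*$ is

$$k(s)+\frac{m'(R)}{y'(R)}k(R)$$

by [1, Lemma 3]. Condition (H4) is intended to prevent these terms from cancelling, but it constrains the gradients of $h$ rather than the sensitivities. Cancellation is excluded if the sensitivities lie in a common open half-space. With one input it is also excluded, because (H3) prevents $k$ from changing sign before the first peak.

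### B. Predicted Zeros of a Linear System

We now take a linear plant and an affine nominal law with an equilibrium at the origin. In terms of the *correction* $v=u-\mu(x)$,

$$\dot x=Ax+Bv,\qquad h(x)=\psi(Cx+d). \tag{3}$$

Here $A$ is the nominal closed-loop matrix and $C$ is a row vector. We assume that $(C,A)$ is observable, since unobservable states do not affect forecasts. To keep $h$ bounded as in [1], let $\psi$ be $C^1$, with $\psi'>0$, $\psi(0)=0$, and $\sup\psi\le m(T)$. We do not assume (H2) or the slope bound in (H1).

The *look-ahead* of the PCBF is

$$\lambda=\min\{s:m(s)\ge\sup\psi\}\in(0,T].$$

That is, violations beginning after time $\lambda$ are always tolerated. If $m$ is strictly increasing and $m(T)=\sup\psi$, then $\lambda=T$.

Write $\eta_x(s)=Ce^{As}x+d$, so that $y=\psi(\eta_x)$, and let $b(s)=\psi^{-1}(m(s))$ for $s<\lambda$. By Lemma 1(a), for $0<\ell<\lambda$,

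$$\mathcal S_H\subseteq\mathcal Q_\ell\triangleq\{x:\eta_x(s)\le b(s)\ \text{for all }s\in[0,\ell]\}. \tag{4}$$

Our lower bounds use only (4), with $b$ bounded on $[0,\ell]$. They therefore apply to any redesigned barrier that bounds the predicted violation on this interval.

Dropping the positive factor $\psi'$, we write $k(s)=Ce^{As}B$ from now on.

**Assumption 1.** There is a vector $v_0$ such that $k(s)v_0<0$ for all $s\in(0,T]$.

With one input, this says only that $k$ does not vanish on $(0,T]$.

Let $\mathcal I=\{z\ge0:A-zI\text{ is Hurwitz}\}$. For $z\in\mathcal I$, the output predicted $s$ seconds ahead has transfer function

$$G_s(z)=Ce^{As}(zI-A)^{-1}B=\int_0^\infty e^{-z\tau}k(s+\tau)\,d\tau. \tag{5}$$

**Definition 1.** A number $z\in\mathcal I$ is a *predicted zero* on $[0,\ell]$ if $0\in\operatorname{conv}\{G_s(z):s\in[0,\ell]\}$. Let $\sigma(\ell)$ be the supremum of these numbers, with $\sigma(\ell)=-\infty$ if there are none.

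The function $\sigma$ is nondecreasing, and a finite supremum is attained by continuity. By separation, $z\in\mathcal I$ fails to be a predicted zero exactly when some $v$ satisfies $G_s(z)v<0$ throughout $[0,\ell]$. That is, retreating at exponential rate $z$ can improve the whole forecast.

The next lemma says that a retreat can be slowed to any rate in $\mathcal I$ above the predicted zeros.

**Lemma 2.** *Under Assumption 1, $\sigma(T)<\infty$. Let $z\in\mathcal I$ satisfy $z>\sigma(\lambda)$, and let $t_0>0$ be sufficiently small. There are $\delta>0$ and a piecewise continuous input $\nu(t)=O(e^{zt})$, equal to $v_0$ on $[0,t_0]$, whose response $\xi$ from the origin satisfies*

$$Ce^{As}\xi(t)\le-\delta e^{zt}\qquad\text{for all }t\ge t_0,\ s\in[0,\lambda]. \tag{6}$$

We also need the cone $\mathcal C_\ell=\{x:Ce^{As}x\le0\text{ for all }s\in[0,\ell]\}$.

**Lemma 3.** *Let $0<\ell<\lambda$, and let $L$ be a subspace with $L\cap\mathcal C_\ell=\{0\}$. There are a row vector $c$ vanishing on $L$ and a constant $\beta\ge0$ such that $cx\ge2\|x\|-\beta$ on $\mathcal Q_\ell$.*

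Both lemmas are proved in the Appendix.

### C. The Input Required by the Predictive Control Barrier Function

We can now state the main result.

**Theorem 2.** *Consider (3) under Assumption 1.*

*(i) Let $z\in\mathcal I$ and $z>\sigma(\lambda)$. From every $x_0\in\mathcal S_H$ with $h(x_0)<0$, some correction $v(t)=O(e^{zt})$ keeps the state in $\mathcal S_H$. In particular, bounded corrections suffice if $A$ is Hurwitz and there is no predicted zero on $[0,\lambda]$.*

*(ii) Let $0<\ell<\lambda$ and $\sigma(\ell)>0$. There is a nonempty open set of states $x_0$, with forecasts strictly safe on all of $[0,T]$, from which every trajectory remaining in $\mathcal Q_\ell$ satisfies*

$$\|x(t)\|\ge c_0e^{\sigma(\ell)t}\qquad\text{for all }t\ge0,$$

*where $c_0=c_0(x_0)>0$. Its correction is not $O(e^{zt})$ for any $z<\sigma(\ell)$.*

*Proof.* (i) Let $k_0=-kv_0$. Choose $t_0$ small enough for Lemma 2, with $\eta_{x_0}<0$ on $[0,2t_0]$ and $k_0>0$ on $(0,T+t_0]$. Apply $v=N\nu$ for a large constant $N$. Then

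$$\eta_{x(t)}(s)=\eta_{x_0}(s+t)+NCe^{As}\xi(t).$$

The first term is $O(e^{zt})$, uniformly for $s\in[0,T]$. For large $N$, (6) therefore makes the forecast negative on $[0,\lambda]$ at every $t\ge t_0$. It is accepted by Lemma 1(b).

For $t\le t_0$, we have

$$\eta_{x(t)}(s)=\eta_{x_0}(s+t)-N\int_s^{s+t}k_0(\tau)\,d\tau.$$

This is negative for $s\le t_0$. For $s\in[t_0,T]$, it is at most $\eta_{x_0}(s)$ provided that

$$N\min_{[t_0,T+t_0]}k_0\ge\max_{[0,T+t_0]}|\eta_{x_0}'|.$$

These forecasts are accepted by Lemma 1(c).

(ii) Put $z_*=\sigma(\ell)$, which is finite by Lemma 2. By Definition 1, some convex combination $c=\sum_j\theta_jCe^{As_j}$, with $s_j\in[0,\ell]$, satisfies $c(z_*I-A)^{-1}B=0$. Let $W=c(z_*I-A)^{-1}$, and choose $\beta\ge0$ such that $cx\le z_*\beta$ on $\mathcal Q_\ell$. Since $WB=0$, every trajectory in $\mathcal Q_\ell$ obeys

$$\frac{d}{dt}Wx=z_*Wx-cx\ge z_*(Wx-\beta).$$

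Consequently,

$$Wx(t)\ge(Wx_0-\beta)e^{z_*t}. \tag{7}$$

It remains to find a safe forecast with $Wx_0>\beta$. Take $\zeta>\sigma(T)\ge z_*$ and a vector $\bar v$ with $G_s(\zeta)\bar v<0$ on $[0,T]$. Set $\bar x=(\zeta I-A)^{-1}B\bar v$. Then $c\bar x<0$, and

$$0=WB\bar v=W(\zeta I-A)\bar x=(\zeta-z_*)W\bar x+c\bar x.$$

Thus $W\bar x>0$. For large $N$, every $x_0$ near $N\bar x$ has a strictly safe forecast and satisfies $Wx_0>\beta$. The state bound follows from (7).

Finally, suppose $v=O(e^{zt})$ for some $z<z_*$. Increasing $z$ if necessary, we may assume $z\in\mathcal I$. Then $x=O(e^{zt})$, a contradiction. ∎

That is, whenever $\sigma$ is positive and left-continuous at $\lambda$, the optimal worst-case exponent is exactly $\sigma(\lambda)$. Monotonicity leaves only countably many discontinuities. The shape of the margin matters only through $\lambda$.

**Remark 1.** If the open-loop plant has no eigenvalue with positive real part, the lower bound also holds for the physical input $u$. Indeed, an input of smaller exponential order could not produce the state growth in (ii).

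One might try to avoid the bad states of Theorem 2 by shrinking $\mathcal S_H$. The next theorem shows when no subset helps. Define

$$L_z=\{x:(zI-A)x\in\operatorname{Im}B\},\qquad \underline\sigma(\ell)=\inf\{z\ge0:L_z\cap\mathcal C_\ell\ne\{0\}\},$$

with $\inf\emptyset=\infty$. The elements of $L_0$ are the *rest states*, meaning those that a constant input can hold fixed.

**Theorem 3.** *Consider (3), let $0<\ell<\lambda$, and suppose that $\mathcal Q_\ell$ contains no rest state. Then every trajectory remaining in $\mathcal Q_\ell$ satisfies $e^{-zt}\|x(t)\|\to\infty$ for every $z\in[0,\underline\sigma(\ell))$.*

*Proof.* Assume $\underline\sigma(\ell)>0$, since otherwise there is nothing to prove. Fix a trajectory and let

$$\chi=\inf\Big\{z>0:\int_0^\infty e^{-zt}\|x(t)\|\,dt<\infty\Big\}.$$

For $z\in[0,\underline\sigma(\ell))$, apply Lemma 3 to $L_z$. A row vector vanishing on $L_z$ has the form $c=W(A-zI)$ with $WB=0$. Choose $\epsilon>0$ with $\epsilon\|W\|\le1$, and with $\epsilon<z$ if $z>0$. Then

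$$\frac{d}{dt}Wx=zWx+cx\ge z'Wx+\|x\|-\beta\qquad\text{whenever }|z'-z|\le\epsilon. \tag{8}$$

There are two cases.

*Case A: $Wx$ exceeds $\beta/(z+\epsilon)$ at some time.* By (8) with $z'=z+\epsilon$, the norm $\|x(t)\|$ eventually exceeds a positive multiple of $e^{(z+\epsilon)t}$. Hence $\chi>z$.

*Case B: $Wx\le\beta/(z+\epsilon)$ at all times.* If $z>0$, take $z'=z-\epsilon$, multiply (8) by $e^{-z't}$, and integrate. This gives $\int_0^\infty e^{-z't}\|x\|\,dt<\infty$, so $\chi<z$.

Case B is impossible for $z=0$. Indeed, (8) with $z'=0$ would give $\int_0^t\|x\|\le\beta t+O(1)$. There would then be times $t_n\to\infty$ at which both $x(t_n)$ and the averages $\bar x_n=t_n^{-1}\int_0^{t_n}x\,dt$ are bounded. These averages lie in the closed convex set $\mathcal Q_\ell$, and

$$A\bar x_n\in\frac{x(t_n)-x(0)}{t_n}+\operatorname{Im}B.$$

Any limit point would be a rest state in $\mathcal Q_\ell$.

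Thus Case A holds at $z=0$, and $\chi>0$. If $\chi<\underline\sigma(\ell)$, then both cases are contradictory at $z=\chi$. Therefore $\chi\ge\underline\sigma(\ell)$, and Case A holds at every $z\in[0,\underline\sigma(\ell))$. ∎

For one input, these conditions can be read from the step response $S(s)=\int_0^sk(\tau)\,d\tau$.

**Corollary 1.** *Suppose that (3) has one input, $A$ is Hurwitz, and $k>0$ on $(0,T]$. Suppose that $S(t_r)=S(\infty)$ at a rise time $t_r\in(0,T]$.*

*(a) If $\lambda>t_r$, then from an open set of states with safe forecasts, every trajectory remaining in $\mathcal S_H$ grows at least exponentially.*

*(b) If $m(t_r)<\psi(d)$, so that the nominal setpoint is unsafe by more than the margin at $t_r$, then every trajectory remaining in $\mathcal S_H$ grows at least exponentially.*

*(c) If $\lambda<t_r$ and $J(\tau)\triangleq\int_{t_r}^\tau(S(s)-S(\infty))\,ds\ge0$ for all $\tau\ge t_r$, then a bounded correction suffices from every $x_0\in\mathcal S_H$ with $h(x_0)<0$.*

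*Proof.* By (5), $G_s(0)=S(\infty)-S(s)$. For $\ell\in(t_r,\lambda)$, we therefore have $G_0(z)>0>G_\ell(z)$ for all small $z\ge0$. Hence $\sigma(\ell)>0$ and $\underline\sigma(\ell)>0$. Theorem 2 gives (a).

The hypothesis of (b) implies $\lambda>t_r$. Every rest state $x=-A^{-1}Bv$ has

$$\eta_x(t_r)=d+G_{t_r}(0)v=d>b(t_r),$$

so Theorem 3 applies.

For (c), two integrations by parts give

$$\int_{t_r}^\infty e^{-z\tau}k(\tau)\,d\tau=z^2\int_{t_r}^\infty e^{-z\tau}J(\tau)\,d\tau\ge0$$

for $z>0$, and the left side vanishes at $z=0$. Since $k>0$ on $(0,t_r]$, it follows that $G_s(z)>0$ for all $s\le\lambda$ and $z\ge0$. There is no predicted zero, so Theorem 2(i) applies. ∎

The condition on $J$ holds, for example, when successive overshoots and undershoots have decreasing areas. The rise time is then the exact threshold for bounded inputs.

Lastly, we show that the half-space condition is needed even with unbounded inputs. As in [1], the boundary may now move. Replace $d$ by a bounded, $C^1$, piecewise polynomial function $d(t)$. Theorem 2(i) and its proof remain valid with $\eta_{x_0}(s)=Ce^{As}x_0+d(s)$.

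**Theorem 4.** *Consider (3), and suppose that for some $\ell\in(0,\lambda)$, no $v$ with $Bv\ne0$ satisfies $k(s)v\le0$ throughout $[0,\ell]$. For every initial state, there is a nondecreasing boundary motion $d(t)$ as above, equal to $d$ on $[0,T]$, for which no input keeps the forecast accepted at all $t\in[0,T+1]$.*

*Proof.* The hypothesis says that $\operatorname{Im}B\cap\mathcal C_\ell=\{0\}$. Apply Lemma 3 to $\operatorname{Im}B$, with $\mathcal Q_\ell$ defined by the original constant $d$. Since $d(t)\ge d$, acceptance implies $x(t)\in\mathcal Q_\ell$. Along an accepted trajectory,

$$\frac{d}{dt}(cx+\beta)=cAx\le\tfrac12\|cA\|(cx+\beta).$$

Grönwall's inequality gives $\|x(T+1)\|\le M$, where $M$ depends on neither the input nor the boundary motion. Choose $d(T+1)>\|C\|M$. The state is then unsafe at time $T+1$, contradicting acceptance. ∎

## IV. Case Studies

### A. A Car Approaching a Wall

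Let $\ddot q=u$ and $h=\psi(q)$, with the underdamped nominal law

$$\mu=-2a\dot q-(a^2+\omega^2)(q-d),\qquad a,\omega>0.$$

For $x=(q-d,\dot q)$, we have $k(s)=e^{-as}\sin(\omega s)/\omega$ and

$$G_s(z)=\frac{e^{-as}\big(\omega\cos\omega s+(a+z)\sin\omega s\big)}{\omega\big((z+a)^2+\omega^2\big)}.$$

Assumption 1 holds exactly when $T<\pi/\omega$. The rise time is the solution of $\cot\omega t_r=-a/\omega$ in $(0,\pi/\omega)$. There is no predicted zero for $\ell<t_r$, while

$$\sigma(\ell)=\underline\sigma(\ell)=-a-\omega\cot\omega\ell\qquad\text{for }t_r<\ell<\pi/\omega. \tag{9}$$

Thus the required exponent runs from zero to infinity as the look-ahead goes from the rise time to the peak time $\pi/\omega$. If $\lambda>\pi/\omega$ and $m(t_r)<\psi(d)$, no trajectory remains in $\mathcal S_H$ at all. Indeed, for $\ell\in(\pi/\omega,\lambda)$ we have $\mathcal C_\ell=\{0\}$, so $\mathcal Q_\ell$ is bounded, whereas Theorem 3 requires divergence.

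For a numerical instance, take the regulator that minimizes $\int((q-d)^2+u^2)\,dt$. Then $a=\omega=1/\sqrt2$, $t_r\approx3.33$, and $\pi/\omega\approx4.44$. Let $T=4$, $\psi=\tanh$, $m(s)=(s/4)^2$, and $d=1$. Since $m(t_r)\approx0.69<\tanh1$, every trajectory remaining in $\mathcal S_H$ has growth exponent at least $\sigma(4)\approx1.48$. In contrast, a car parked anywhere before the wall is safe with $u=0$.

Enforcing only the first peak does not restore invariance under the controller of [1], which minimizes $\|u-\mu\|$ subject to the CBF condition. To see this, suppose $m(t_r)<\psi(d)$. Near any safe rest state, a state with $\dot q\ge0$ has a forecast that increases on $[0,t_r]$ and satisfies $\eta_x(t_r)\ge d$. Hence

$$H^*\ge\psi(d)-m(t_r)>0.$$

A trajectory remaining in $\mathcal S_H^*$ therefore never has $\dot q=0$. Nor can it have $\dot q>0$ forever, since it would approach a safe rest state along a sequence of times. So $\dot q<0$ always. But in that region $H^*=h$, and the QP returns $\mu$, which drives $q$ to $d>0$. Thus no trajectory of this controller remains in $\mathcal S_H^*$ forever. Here $H^*$ jumps at $\dot q=0$, so (H2) fails for this elementary system.

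### B. A Satellite Near a Planar Boundary

Consider relative motion about a circular orbit of period $2\pi$, with zero nominal thrust as in [1]. The linearized radial, along-track, and cross-track equations are [15]

$$\ddot q_1=3q_1+2\dot q_2+u_1,\qquad \ddot q_2=-2\dot q_1+u_2,\qquad \ddot q_3=-q_3+u_3.$$

In each case below, we retain the observable subsystem.

For $h=\psi(q_3+d)$ and $T<\pi$, formula (9) for $\sigma$ applies with $a=0$ and $\omega=1$. A look-ahead longer than a quarter orbit therefore has worst-case thrust exponent $-\cot\lambda>0$.

For $h=\psi(q_1+q_2+d)$, the in-plane sensitivity is

$$k(s)=\big(\sin s-2(1-\cos s),\ \ 2(1-\cos s)+4\sin s-3s\big).$$

Its first entry vanishes only at $s=2\pi j$ and $s=\bar s+2\pi j$, where $j$ is an integer and $\bar s=2\arctan(1/2)$. At those times the second entry is $-3s$ and $4-3s$, respectively. Thus $k(s)\ne0$ for all $s>0$, and (H3) holds at every horizon. Condition (H4) holds because all gradients of $h$ point in the same direction.

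Nevertheless, $k'(0)=(1,1)$, the vector $k(\bar s)$ is a positive multiple of $(0,1)$, and

$$k(\pi)+4(1,1)+(3\pi-8)(0,1)=0.$$

Hence $k(s)v\le0$ on $[0,\pi]$ forces $v=0$. By Theorem 4, a look-ahead longer than half an orbit can prevent escape from an advancing boundary, even though the satellite is fully actuated and its thrust is unlimited.

## V. Conclusion

A nonvanishing sensitivity does not make a PCBF valid, even with the other hypotheses of [1]. For linear systems with a planar boundary, a half-space condition restores the ability to keep the forecast accepted from strictly safe accepted states. Predicted zeros then determine the required input growth. In particular, a stable single-input loop satisfying this condition admits no general bounded-input guarantee once the look-ahead exceeds its rise time.

Our upper bound is attained by an open-loop input, and we do not claim that the QP attains it. Our linear results also do not cover the nonconvex separation constraints simulated in [1], where a vehicle may be able to pass around an obstacle. Both questions remain open.

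## VI. Appendix

*Proof of Lemma 2.* We first establish a fast exponential retreat and then slow it in small steps.

Let $k_0=-kv_0$, and choose $\epsilon>0$ with $k_0>0$ on $(0,T+3\epsilon]$. For all sufficiently large $\zeta$, we claim that

$$\int_0^tk_0(s+\tau)w(\tau)\,d\tau>0 \tag{10}$$

for every $s\in[0,T]$, every $t\in(0,\infty]$, and every weight satisfying $e^{-\zeta\tau}\le w(\tau)\le e^{-\zeta(\tau-\epsilon)}$ on $[0,t)$.

This is immediate if $t\le3\epsilon$. Otherwise, the integrand is nonnegative on $[0,3\epsilon]$, and the interval $[\epsilon/2,\epsilon]$ contributes at least $c_1e^{-\zeta\epsilon}$. Since $k_0$ has at most exponential growth, the part beyond $3\epsilon$ has magnitude at most $c_2e^{-2\zeta\epsilon}$. The constants $c_1,c_2>0$ are independent of $s$, $t$, $w$, and large $\zeta$. This proves (10).

Taking $t=\infty$ and $w(\tau)=e^{-\zeta\tau}$ gives $G_s(\zeta)v_0<0$ on $[0,T]$ for all large $\zeta$. Hence $\sigma(T)<\infty$.

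Now fix $t_0\le\epsilon$. Define the open convex cone

$$\mathcal C^\circ=\{x:Ce^{As}x<0\text{ for all }s\in[0,\lambda]\},$$

and let

$$E(\zeta,v)=(\zeta I-A)^{-1}Bv,\qquad \Omega=\{(\zeta,v):\zeta\ge z,\ E(\zeta,v)\in\mathcal C^\circ\}.$$

The set $\Omega$ is relatively open in $\{\zeta\ge z\}$. Its fiber over each $\zeta\ge z$ is convex, and is nonempty because $z>\sigma(\lambda)$. Therefore $\Omega$ is connected.

Call $(\zeta,v)\in\Omega$ *attainable* if some piecewise continuous input has these three properties:

- It equals $v_0$ on $[0,t_0]$.
- Its response $\xi$ from the origin lies in $\mathcal C^\circ$ for all $t\ge t_0$.
- It eventually equals $\gamma e^{\zeta t}v$ for some $\gamma>0$.

For large $\zeta$, the input $\max\{1,e^{\zeta(t-t_0)}\}v_0$ attains $(\zeta,v_0)$. This follows from (10) with $w(\tau)=\max\{e^{-\zeta(t-t_0)},e^{-\zeta\tau}\}$.

Since $A-zI$ is Hurwitz, there is a constant $K$ with $\|e^{(A-\zeta I)t}\|\le K$ for all $\zeta\ge z$ and $t\ge0$. While the input is $\gamma e^{\zeta t}v$, the normalized state $\tilde\xi=\xi/(\gamma e^{\zeta t})$ satisfies

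$$\tilde\xi(t)-E(\zeta,v)=e^{(A-\zeta I)(t-t_1)}\big(\tilde\xi(t_1)-E(\zeta,v)\big). \tag{11}$$

In particular, it converges to $E(\zeta,v)$.

Suppose that $(\zeta,v)$ is attainable and that $(\zeta',v')\in\Omega$ satisfies

$$K\|E(\zeta,v)-E(\zeta',v')\|<\operatorname{dist}\big(E(\zeta',v'),\partial\mathcal C^\circ\big). \tag{12}$$

At a sufficiently late time $t_1$, switch to the input $\gamma e^{\zeta t_1}e^{\zeta'(t-t_1)}v'$. The normalized state is continuous at the switch. By (11) and (12), it remains in $\mathcal C^\circ$ afterward. Hence $(\zeta',v')$ is attainable.

Every point of $\Omega$ has a neighborhood in which any two points satisfy (12). Attainability is therefore locally constant, and connectedness makes every point of $\Omega$ attainable.

Choose an input $\nu$ attaining a point with first coordinate $z$. Then $\nu=O(e^{zt})$. Moreover, $e^{-zt}\xi(t)$ remains in $\mathcal C^\circ$ for $t\ge t_0$ and converges to a point of $\mathcal C^\circ$. Its values lie in a compact subset of that cone, which gives (6). ∎

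*Proof of Lemma 3.* By observability, $-\int_0^\ell Ce^{As}x\,ds>0$ for every nonzero $x\in\mathcal C_\ell$. The subset of $\mathcal C_\ell$ on which this quantity equals one is therefore compact, convex, and disjoint from $L$. Strict separation and rescaling give a row vector $c$ that vanishes on $L$ and satisfies $cx\ge3\|x\|$ on $\mathcal C_\ell$. If $\mathcal C_\ell=\{0\}$, take $c=0$.

If no suitable $\beta$ existed, there would be $x_n\in\mathcal Q_\ell$ with $cx_n<2\|x_n\|-n$. Then $\|x_n\|\to\infty$. Dividing the inequalities in (4) by $\|x_n\|$ shows that any limit point $e$ of $x_n/\|x_n\|$ is a unit vector in $\mathcal C_\ell$. But $ce\le2$, a contradiction. ∎
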